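# THE CRITICAL ACCURACY OF NONSTATIONARY VALUE ITERATION IN FINITE MARKOV DECISION CHAINS WITH RISK-SENSITIVE AVERAGE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonstationary value iteration, with Schweitzer's transformation, for the risk-averse average cost criterion. Cavazos-Cadena and Montes-de-Oca proved that the approximate data may converge at any speed if every stationary policy is irreducible. We show that every model with finitely many states and actions has a critical accuracy $\tau_n=\theta^n n^{-\kappa}$, where $\theta\in(0,1]$ is explicit and $\kappa$ is an integer computed from Jordan block sizes. Errors of order $o(\tau_n)$ always yield convergent cost estimates and, eventually, optimal policies. Unless $\tau_n\equiv1$, errors exceeding $\tau_n$ by any prescribed factor tending to infinity can make the estimates unbounded. If the optimal cost is constant, then $\theta=1$ and a constant factor is enough. With two states and an interval of actions, every real exponent larger than 1 occurs.

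*Keywords:* Nonstationary value iteration; lower bound; multichain model; Schweitzer's transformation; Jordan index

2020 Mathematics Subject Classification: Primary 90C40; 93E20

## 1. Introduction

The setting of this paper is a Markov decision process (MDP) whose controller has constant risk sensitivity $\lambda>0$ and minimizes the long-run risk-sensitive average cost. Nonstationary value iteration, introduced by Federgruen and Schweitzer (1981) for risk-neutral criteria, performs its $n$th step with a cost function and a transition law that are in error by $\varepsilon_n\to0$. Cavazos-Cadena and Montes-de-Oca (2005) analyzed a risk-sensitive version for finite state spaces and compact action sets. Assuming that every stationary policy is irreducible, they proved that the cost estimates converge and the policies become nearly optimal, however slowly $\varepsilon_n$ vanishes. With exact data, it is enough that the optimality equation have a solution (Cavazos-Cadena and Montes-de-Oca (2003)). We ask how far the 2005 theorem can be extended once irreducibility is dropped.

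For finite action sets, Theorem 3.1 answers this question model by model, with matching upper and lower bounds on the accuracy required. If the optimal cost is constant, the threshold is $n^{-\kappa}$, where $\kappa$ is an integer smaller than the number of states; irreducible models have $\kappa=0$. If the optimal cost is not constant, the threshold is exponentially small, and no single geometric rate serves all models. All three regimes occur in chains with an absorbing state accessible from everywhere. The lower bound for constant cost comes from a feedback effect: small spurious transitions enlarge the spread of the value function, which magnifies later errors. The main work in the upper bound is to show that this feedback cannot develop below the threshold. Theorem 3.2 shows that the integrality of $\kappa$ depends on the finiteness of the action sets.

Jordan indices are known to govern polynomial growth in multiplicative dynamic programming with exact data (Rothblum (1984), Zijm (1984)). They also enter the summability conditions used for perturbed linear difference systems (Coffman (1964)). Inexact iteration of nonexpansive maps is studied by Bravo *et al.* (2019) and Baldan *et al.* (2025), but here a small error in a transition probability need not be small in the metric for which the dynamic programming operator is nonexpansive. Later work on risk-sensitive value iteration includes Arapostathis and Borkar (2019) and Anugu *et al.* (2026). To our knowledge, the threshold found here has not been identified before.

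Section 2 describes the model, and Section 3 states the results. Section 4 contains the technical tools, and the two theorems are proved in Sections 5 and 6.

Inequalities and arithmetic operations on vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. We write $B_G$ for the principal submatrix of $B$ indexed by $G$, and $\rho(B)$ for the spectral radius, which is 0 for the empty matrix. For a nonnegative matrix $B$ and a positive vector $v$, we often use the bounds $\min(Bv/v)\le\rho(B)\le\max(Bv/v)$.

## 2. Decision model

An MDP is specified by a state space $S$, nonempty action sets $A(x)$, real costs $C(x,a)$, and transition probabilities $p_{x,y}(a)$. The following condition is in force except in Theorem 3.2 and Section 6.

**Assumption 2.1.** *The set $S$ has $N<\infty$ elements, and each $A(x)$ is finite.*

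**Definition 2.1.** (*Performance index.*) For a policy $\pi$, possibly randomized and history dependent, set
$$J(\pi,x):=\limsup_{n\to\infty}\frac1{\lambda n}\log \mathrm E_x^\pi\Big[\exp\Big(\lambda\sum_{t=0}^{n-1}C(X_t,A_t)\Big)\Big],\qquad J^*(x):=\inf_\pi J(\pi,x).$$
The policy $\pi$ is optimal if $J(\pi,\cdot)=J^*(\cdot)$.

Let $\mathbb F:=\prod_xA(x)$ be the set of stationary policies. For $f\in\mathbb F$, put $M^f:=[e^{\lambda C(x,f(x))}p_{x,y}(f(x))]$, and let $S_f(x)$ consist of $x$ and the states accessible from $x$ under $f$.

**Lemma 2.1.** (i) *There is an optimal policy $f^*\in\mathbb F$.*

(ii) *For all $f\in\mathbb F$ and $x\in S$, we have $e^{\lambda J(f,x)}=\rho(M^f_{S_f(x)})$.*

Part (i) is proved in Alanís-Durán and Cavazos-Cadena (2012). Part (ii) is the standard formula for the growth rate of $((M^f)^n\mathbf 1)(x)$.

### 2.1. The problem

At step $n\ge1$, the controller is given *data* consisting of a cost function $C_n$ and a transition law $p^n$. Their error is
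$$\varepsilon_n:=\max_{x,a}|C_n(x,a)-C(x,a)|+\max_{x,y,a}|p^n_{x,y}(a)-p_{x,y}(a)|.$$
As in Cavazos-Cadena and Montes-de-Oca (2005), all data with $\varepsilon_n\to0$ are admissible. In particular, $p^n$ may give positive probability to an impossible transition. We seek the rate of decay of $\varepsilon_n$ that guarantees the success of their algorithm.

## 3. Transformed model and main results

Fix $\alpha\in(0,1)$. The transformed model has the coefficients and operator
$$b_{x,y}(a):=(1-\alpha)e^{\lambda C(x,a)}p_{x,y}(a)+\alpha\,1_{\{x=y\}},\qquad (Tv)(x):=\min_{a\in A(x)}\sum_yb_{x,y}(a)v(y).$$
Define $b^n_{x,y}(a)$ and $T_n$ in the same way from $(C_n,p^n)$, and put $B^f:=(1-\alpha)M^f+\alpha I$.

**Definition 3.1.** Given a positive seed $v_0$, let $v_n:=T_nv_{n-1}$, and let $\psi_n\in\mathbb F$ be any policy attaining the minima in this equation. The $n$th cost estimate is
$$g_n(x):=\frac1\lambda\log\frac{v_n(x)/v_{n-1}(x)-\alpha}{1-\alpha}.$$

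This is the 2005 algorithm, written in the variables $v_n=e^{\lambda V_n}$ and with the estimate evaluated at every reference state. Set
$$\gamma(x):=(1-\alpha)e^{\lambda J^*(x)}+\alpha,\qquad\gamma^+:=\max\gamma,\qquad\theta:=\frac{\min\gamma}{\gamma^+}.$$
Then $g_n\to J^*$ if and only if $v_n/v_{n-1}\to\gamma$. By Lemma 2.1,
$$\rho(B^f_{S_f(x)})\ge\gamma(x),\quad\text{with equality if and only if }J(f,x)=J^*(x).\tag{3.1}$$
In particular, $\gamma$ does not increase along the transitions of $f^*$.

**Definition 3.2.** (i) For $G\subset S$ and $f\in\mathbb F$, put $\nu(f,G):=\infty$ if $\rho(B^f_G)>\gamma^+$. Otherwise, $\nu(f,G)$ is the size of the largest Jordan block of $B^f_G$ for the eigenvalue $\gamma^+$, or 0 if there is no such block. Let $\nu(G):=\min_f\nu(f,G)$.

(ii) A *best class* is a recurrent class $Z$ of some $f\in\mathbb F$ such that $J(f,\cdot)=\min J^*$ on $Z$.

(iii) The *critical accuracy* is $\tau_n:=\theta^nn^{-\kappa}$, where
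$$\kappa:=\begin{cases}\max\{\nu(S\setminus Z): Z\text{ is a best class}\}&\text{if }J^*\text{ is constant},\\ \nu(S)-1&\text{otherwise.}\end{cases}$$

Best classes exist: take a recurrent class of $f^*$ accessible from a minimizer of $J^*$. By (3.1), $\nu(G)\le|G|$ and $\nu(S)\ge1$, so $0\le\kappa\le N-1$. The integer $\kappa$ does not depend on $\alpha$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $\lambda>0$, every $\alpha\in(0,1)$, and every seed.*

(i) *If $\varepsilon_n=o(\tau_n)$, then $g_n(\cdot)\to J^*(\cdot)$, and $\psi_n$ is optimal for all large $n$.*

(ii) *If $J^*$ is constant and $\kappa\ge1$, then there are a state $z$ and data with $\varepsilon_n=O(\tau_n)$ such that $\limsup_ng_n(z)=\infty$.*

(iii) *If $J^*$ is not constant and $0<L_n\to\infty$, then there are a state $z$ and convergent data with $\varepsilon_n\le L_n\tau_n$ such that $\limsup_ng_n(z)=\infty$.*

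(iv) *Suppose also that each state $x$ has an action $a_x$ with $p_{x,x}(a_x)=1$ and $C(x,a_x)>J^*(x)$. Then the data in* (ii) *and* (iii) *can instead be chosen so that $J(\psi_n,z)=C(z,a_z)$ for infinitely many $n$.*

**Remark 3.1.** (i) If every stationary policy is irreducible, then $S$ is the only best class and $\tau_n\equiv1$. This recovers the conclusions of the 2005 theorem about costs and policies, for finite action sets. We make no assertion about convergence of the relative value functions, since the optimality equation need not have a solution.

(ii) Actions as in part (iv), with any costs larger than $\max J^*$, can be added to any model without changing $J^*$ or $\tau_n$. Indeed, a policy using one of them in $G$ has $\rho(B^f_G)>\gamma^+$.

**Example 3.1.** Let $S=\{1,\dots,N\}$, $N\ge2$, with one action per state. State 1 is absorbing and costs nothing. Each state $x\ge2$ costs $c$ and leads to $x$ or $x-1$ with equal probabilities. Put $\ell:=e^{\lambda c}/2$. The only best class is $\{1\}$, and the restriction of $M^f$ to the other states is similar to a single Jordan block with eigenvalue $\ell$. Hence
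$$\tau_n=\begin{cases}1&\text{if }\ell<1,\\ n^{-(N-1)}&\text{if }\ell=1,\\ ((1-\alpha)\ell+\alpha)^{-n}\,n^{-(N-2)}&\text{if }\ell>1.\end{cases}$$
Thus, over all $N$-state models with finite action sets and constant optimal cost, errors $o(n^{-(N-1)})$ suffice and errors $O(n^{-(N-1)})$ do not. Letting $c\to\infty$ shows that no geometric rate suffices for all two-state models.

**Example 3.2.** Let states 1 and 2 be absorbing and cost nothing. At state 3, action $i\in\{1,2\}$ costs $\lambda^{-1}\log2$ and leads to 3 or $i$ with equal probabilities. Here $\kappa=1$, whereas deleting either action gives $\kappa=2$. The exponent of a controlled model can therefore be smaller than that of each of its stationary policies.

The second result concerns compact action sets. Let $S=\{1,2\}$, where state 2 has one action, is absorbing, and costs nothing. Let $A(1)=[0,\frac12]$. Given a continuous function $\phi$ with $\phi(0)=0$ and $0<\phi(a)\le a$ for $a>0$, put
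$$C(1,a):=\frac1\lambda\log(1-a+\phi(a)),\qquad p_{1,2}(a):=\frac{\phi(a)}{1-a+\phi(a)}.\tag{3.2}$$
The data are now required to be continuous in $a$.

**Theorem 3.2.** *In model* (3.2) *we have $J^*\equiv0$, and the following hold for every seed.*

(i) *Let $\phi(a)=a^\sigma$, where $\sigma>1$ is real. If $\varepsilon_n=o(n^{-\sigma})$, then $g_n(\cdot)\to0$. Some data with $\varepsilon_n=O(n^{-\sigma})$ give $\limsup_ng_n(1)=\infty$.*

(ii) *Let $\phi(a)=e^{-1/a}$. Some data with $\varepsilon_n=O(e^{-(1-\alpha)\sqrt n})$ give $\limsup_ng_n(1)=\infty$.*

## 4. Technical preliminaries

In Sections 4 and 5, we divide $b$, $b^n$, $B^f$, and $\gamma$ by $\gamma^+$ and keep the same symbols. This only rescales $v_n$. We then have $\max\gamma=1$ and $\min\gamma=\theta$, and all diagonal coefficients are at least some $\alpha_0\in(0,1)$.

If $\rho(B^f_G)\le1$, the eigenvalues of $B^f_G$ lie in the disc with center $\alpha_0$ and radius $1-\alpha_0$, which meets the unit circle only at 1. Hence
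$$\|(B^f_G)^n\|\asymp n^{\nu(f,G)-1}\qquad\text{if }1\le\nu(f,G)<\infty.\tag{4.1}$$
These norms decay geometrically if $\nu(f,G)=0$ and grow geometrically if $\nu(f,G)=\infty$.

For positive vectors, define
$$d(v,w):=\|\log v-\log w\|,\qquad R(v):=d(Tv,v),\qquad\omega(v):=\frac{\max v}{\min v}.$$
The operator $T$ is monotone and positively homogeneous, so it is nonexpansive for $d$. Consequently, $R(Tv)\le R(v)$ and $|R(v)-R(w)|\le2d(v,w)$.

The first lemma is a policy improvement argument, in the manner of Howard and Matheson (1972), for an auxiliary stopping problem.

**Lemma 4.1.** *Given $r>0$ and a positive vector $v$, there are $G\subset S$, $f\in\mathbb F$, and a vector $u$ such that*
$$0\le u\le v,\qquad Tu\ge ru,\qquad\rho(B^f_G)<r,\qquad u=v\text{ off }G,\qquad B^fu=ru\text{ on }G.$$

*Proof.* After dividing the coefficients by $r$, we may take $r=1$. Call $(G,f)$ proper if $\rho(B^f_G)<1$. A proper pair determines a unique $u\ge0$ with $u=v$ off $G$ and $B^fu=u$ on $G$. Among the proper pairs for which $u\le v$, which include those with $G=\varnothing$, choose one minimizing $\sum_xu(x)$.

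Suppose that $\sum_yb_{x,y}(a)u(y)<u(x)$ for some $x$ and $a$. Put $G':=G\cup\{x\}$, and obtain $f'$ from $f$ by setting $f'(x):=a$. Then $B^{f'}u\le u$ on $G'$, strictly at $x$. Let $E$ be the communicating class of $x$ in the matrix $B^{f'}_{G'}$. Multiplying the inequalities on $E$ by a positive left Perron vector of $B^{f'}_E$ gives $\rho(B^{f'}_E)<1$. The blocks of the other classes are principal submatrices of $B^f_G$. Thus $(G',f')$ is proper.

Its vector $u'$ equals $u$ off $G'$, and on $G'$ we have
$$u-u'=(I-B^{f'}_{G'})^{-1}\big[(u-B^{f'}u)|_{G'}\big].$$
The right-hand side is nonnegative and nonzero, contradicting minimality. ∎

**Lemma 4.2.** (i) *For each $r>0$, there is a vector $0\le u\le\mathbf 1$ with $Tu\ge ru$ that is positive wherever $\gamma\ge r$. Moreover, $(T^nv)^{1/n}\to\gamma$ for every positive $v$.*

(ii) *Suppose that $J^*$ is constant. There are $c_0>0$ and $K_1\ge1$ such that every positive $v$ with $R(v)\le c_0$ satisfies*
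$$T^kv\ge v/2\quad\text{for all }k\ge0,\tag{4.2}$$
$$\max_Zv\le K_1\min_Sv\quad\text{for some best class }Z.\tag{4.3}$$

*Proof.* (i) Apply Lemma 4.1 with $v=\mathbf 1$. The zero set of $u$ is contained in $G$ and is closed under $f$. By (3.1), $\gamma<r$ on this set. The last assertion follows by taking $r=\gamma(x)$ in
$$r^nu\le T^n\mathbf 1\le(B^{f^*})^n\mathbf 1.$$

(ii) Suppose that $\rho(B^f_G)<s<1$. The nonnegative matrices $(sI-B^f_G)^{-1}$ and $(I-B^f_G)^{-1}$ have the same zero entries, and the first tends to the second as $s\uparrow1$. There are finitely many pairs $(G,f)$, so we can choose $s=e^{-c_0}<1$ such that
$$\rho(B^f_G)<1\quad\Longrightarrow\quad\rho(B^f_G)<s\ \text{ and }\ (sI-B^f_G)^{-1}\le2(I-B^f_G)^{-1}.$$
We also require that no $\rho(B^f_G)$ lie in $(1,e^{c_0}]$.

Let $R(v)\le c_0$, and apply Lemma 4.1 with $r=1$. For $x\in G$, put $w(x):=\sum_{y\notin G}B^f_{x,y}v(y)$. Since $sv\le B^fv$,
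$$v|_G\le(sI-B^f_G)^{-1}w\le2(I-B^f_G)^{-1}w=2u|_G.$$
Thus $T^kv\ge T^ku\ge u\ge v/2$.

Next choose $f$ with $B^fv=Tv\le e^{c_0}v$. Along a transition of $f$, the value of $v$ increases by at most the factor $e^{c_0}/b_{\min}$, where $b_{\min}$ is the smallest positive coefficient. Hence $v\le K_1\min v$ at every state accessible from a minimizer of $v$, with $K_1:=\max\{1,e^{c_0}/b_{\min}\}^N$. These states include a recurrent class $Z$ of $f$. We have $\rho(B^f_Z)\le e^{c_0}$, and therefore $\rho(B^f_Z)\le1$. By (3.1), $Z$ is a best class. ∎

The next two lemmas apply to any operator of the same form as $T$, with finitely many states and actions, nonnegative coefficients, and positive diagonal coefficients. Let $\Gamma$ be the finite set of all the numbers $\rho(B^f_G)$. The comparison through two successive minimizing policies is the device used in Lemma 5.2 of Cavazos-Cadena and Montes-de-Oca (2005). The idea that a persistent residual forces linear displacement goes back to Ishikawa (1976).

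**Lemma 4.3.** *Let $L\ge N$ be an integer, let $c>0$, and suppose that positive vectors $v^j$ satisfy $R(v^j)\to c$ and $R(T^Lv^j)\to c$. Then $\Gamma$ contains $e^c$ or $e^{-c}$, and $\limsup_jd(T^Lv^j,v^j)\ge Lc$.*

*Proof.* Suppressing $j$, write $w_k:=T^kv^j$ and $z_k:=w_{k+1}/w_k$, and choose $f_k$ with $B^{f_k}w_k=w_{k+1}$. The matrices
$$Q_k(x,y):=B^{f_k}_{x,y}w_k(y)/w_{k+1}(x)$$
are stochastic. The inequalities $w_{k+2}\le B^{f_k}w_{k+1}$ and $w_{k+1}\le B^{f_{k+1}}w_k$ become
$$z_{k+1}\le Q_kz_k,\qquad 1/z_{k+1}\le Q_{k+1}(1/z_k).\tag{4.4}$$

Pass to a subsequence along which, for $0\le k\le L$, the policy $f_k$ is fixed, $z_k\to\zeta_k\in[e^{-c},e^c]^S$, and $Q_k\to\bar Q_k$. Since $Q_k(x,x)=B^{f_k}_{x,x}/z_k(x)$, each $\bar Q_k$ has a positive diagonal.

Some component of $\zeta_L$ equals a number $r\in\{e^c,e^{-c}\}$. Put $E_k:=\{x:\zeta_k(x)=r\}$. Let $k':=k$ if $r=e^c$, and $k':=k+1$ otherwise. By (4.4), for $k<L$ and $x\in E_{k+1}$, the row $\bar Q_{k'}(x,\cdot)$ is concentrated on $E_k$. Hence
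$$E_0\supset E_1\supset\dots\supset E_L\ne\varnothing.$$
On $E_L$ we have $w_L/w_0\to r^L$, which proves the second assertion.

Since $L\ge N$, there is a $k<L$ with $E_k=E_{k+1}=:E$. For $x\in E$,
$$\sum_{y\in E}B^{f_{k'}}_{x,y}\frac{w_{k'}(y)}{w_{k'}(x)}=z_{k'}(x)\sum_{y\in E}Q_{k'}(x,y)\to r.$$
Therefore $\rho(B^{f_{k'}}_E)=r$. ∎

**Lemma 4.4.** *Suppose that $d(T^n\mathbf 1,\mathbf 1)=o(n)$. The following hold for arbitrary positive vectors $v$ and $v_n$.*

(i) *$R(T^nv)\to0$.*

(ii) *For every $c>0$, there is an $\eta\in(0,c]$, depending only on $c$ and $T$, with the following property. If $R(v_m)\le\eta$ and $d(v_k,Tv_{k-1})\le\eta$ for $m<k\le n$, then $R(v_k)\le c$ for $m\le k\le n$.*

(iii) *If $d(v_n,Tv_{n-1})\to0$, then $d(v_n,v_{n-1})\to0$.*

*Proof.* (i) The sequence $R(T^nv)$ decreases to some $c$. If $c>0$, Lemma 4.3 and nonexpansiveness give $Lc\le d(T^Lv,v)=o(L)$, which is impossible.

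(ii) Choose $c'\in(0,c/2]$ with $e^{\pm c'}\notin\Gamma$. By Lemma 4.3, there is a $\delta\in(0,c']$ such that $R(v)\le c'$ implies $R(T^Nv)\le c'-\delta$. Set $\eta:=\delta/(2N)$. Within the given range of indices, $d(v_{k+i},T^iv_k)\le i\eta$, and so
$$R(v_{k+i})\le R(T^iv_k)+2i\eta.$$
By induction, $R\le c'$ at the times $m,m+N,m+2N,\dots$, and $R\le2c'$ in between.

(iii) Fix $c>0$, take $\eta$ from part (ii), and choose $m$ such that $d(v_n,Tv_{n-1})\le\eta$ for $n>m$. By part (i), there is a positive $w_m$ with $R(w_m)\le\eta$. Define
$$w_n:=\frac{v_n}{Tv_{n-1}}\,Tw_{n-1},\qquad n>m.$$
Then $d(w_n,v_n)\le D:=d(w_m,v_m)$. Part (ii) gives $R(w_n)\le c$, and hence $d(w_{n+1},w_n)\le2c$. It follows that $c_*:=\liminf R(v_n)$ is finite and that
$$d(v_{n+L},v_n)\le2D+2cL,\qquad n\ge m.$$

Suppose that $c_*>0$, and choose $n_j\to\infty$ with $R(v_{n_j})\to c_*$. For fixed $L\ge N$ we have $d(T^Lv_{n_j},v_{n_j+L})\to0$, so $R(T^Lv_{n_j})\to c_*$ as well. Lemma 4.3 gives $Lc_*\le2D+2cL$. Letting $L\to\infty$ yields $c_*\le2c$, a contradiction because $c$ is arbitrary.

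Thus $c_*=0$. Part (ii) now shows that $R(v_n)\to0$, and the conclusion follows. ∎

## 5. Proof of Theorem 3.1

The positive coefficients $b_{x,y}(a)$ are bounded away from 0. Hence there is a constant $K_0$ such that, for convergent data and all large $n$,
$$b^n_{x,y}(a)\ge(1-K_0\varepsilon_n)b_{x,y}(a),\tag{5.1}$$
$$(1-K_0\varepsilon_n)Tv\le T_nv\le Tv+K_0\varepsilon_n\|v\|\mathbf 1,\qquad v\ge0.\tag{5.2}$$
From now on, $v_n$ is the sequence in Definition 3.1. The proof uses three lemmas. The first reduces part (i) to a bound on $\omega(v_n)$, the second supplies that bound, and the third gives the growth needed for the lower bounds.

**Lemma 5.1.** *If $\varepsilon_n\to0$ and $d(v_n,Tv_{n-1})\to0$, then $v_n/v_{n-1}\to\gamma$, and $\psi_n$ is optimal for all large $n$.*

*Proof.* Nonexpansiveness gives $d(v_n,T^nv_0)=o(n)$, so $v_n^{1/n}\to\gamma$ by Lemma 4.2(i).

Fix a value $r$ of $\gamma$ and put $E:=\{\gamma=r\}$. For $x\in E$, let $A'(x)$ consist of the actions that give probability 0 to $\{\gamma>r\}$. This set contains $f^*(x)$. Define an operator on vectors indexed by $E$ by
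$$(T'w)(x):=\frac1r\min_{a\in A'(x)}\sum_{y\in E}b_{x,y}(a)w(y).$$
Both $v_n(x)$ and $(Tv_{n-1})(x)$ have growth rate $r$. By this and (5.1), for large $n$ no action outside $A'(x)$ attains the minimum in $(Tv_{n-1})(x)$ or in $(T_nv_{n-1})(x)$. The states in $\{\gamma<r\}$ contribute only $o(v_{n-1}(x))$ to $(Tv_{n-1})(x)$, while the diagonal term is at least $\alpha_0v_{n-1}(x)$. Therefore $w_n:=r^{-n}v_n|_E$ satisfies $d(w_n,T'w_{n-1})\to0$.

Both $d(w_n,(T')^nw_0)$ and $d(w_n,\mathbf 1)$ are $o(n)$, so Lemma 4.4 applies to $T'$. It gives $v_n/v_{n-1}\to r$ on $E$.

Now suppose that $\psi_n=f$ for infinitely many $n$. We have just seen that $\gamma$ does not increase along the transitions of $f$. For those $n$, (5.1) gives $(1-K_0\varepsilon_n)B^fv_{n-1}\le v_n$, so $\rho(B^f_E)\le r$ on every level set $E=\{\gamma=r\}$. By block triangularity and (3.1), $f$ is optimal. Since $\mathbb F$ is finite, the proof is complete. ∎

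**Lemma 5.2.** *If $\varepsilon_n=o(\tau_n)$, then $\omega(v_n)=O(1/\tau_n)$.*

*Proof.* *Case 1: $J^*$ is not constant.* Here $\sum_nn^\kappa\varepsilon_n<\infty$. Lemma 4.2(i) provides a positive $u$ with $Tu\ge\theta u$, so (5.2) gives $\min v_n\ge c\,\theta^n$ for some $c>0$.

Choose $f$ with $\nu(f,S)=\kappa+1$. Iterate the inequality $v_k\le B^fv_{k-1}+K_0\varepsilon_k\|v_{k-1}\|\mathbf 1$ from a large time $m$, and use (4.1). The numbers $y_n:=\|v_n\|/n^\kappa$ then satisfy
$$y_n\le K\Big(1+\sum_{k=m+1}^nk^\kappa\varepsilon_ky_{k-1}\Big)$$
for some constant $K$. They are bounded by the discrete Gronwall inequality, as required.

*Case 2: $J^*$ is constant.* We first arrange that the errors are nonnegative and that the iteration starts with a small residual. For large $n$, put $\hat T_n:=T_n/(1-K_0\varepsilon_n)$. By (5.2), there is a constant $K_2$ with
$$Tv\le\hat T_nv\le Tv+K_2\varepsilon_n\|v\|\mathbf 1.\tag{5.3}$$
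Let $c_0$ and $K_1$ be as in Lemma 4.2(ii). Lemma 4.4 applies to $T$ by Lemma 4.2(i). Take $\eta\le1$ from Lemma 4.4(ii) with $c=c_0$, and fix a positive $w$ with $R(w)\le\eta$. By (4.1), there is a $K_3\ge1$ such that
$$\sum_{i=0}^n\|(B^f_G)^i\|\le K_3n^\kappa\qquad\text{whenever }\nu(f,G)\le\kappa\text{ and }n\ge1.$$
Set
$$K_4:=2K_1\max_f\|B^f\|+2+2\omega(w),\qquad K_*:=\max\{K_1,K_3K_4\}.$$
Having fixed these constants, choose $m\ge1$ so that, for all $k>m$, (5.3) holds at time $k$ and
$$K_2K_*k^\kappa\varepsilon_k\le\alpha_0\eta.$$

Let $w_m:=w$ and $w_n:=\hat T_nw_{n-1}$ for $n>m$. The vector $v_m$ lies between two positive multiples of $w$. Monotonicity and homogeneity therefore give $\omega(v_n)=O(\omega(w_n))$, and it suffices to prove that
$$\omega(w_n)\le K_*n^\kappa,\qquad n\ge m.\tag{5.4}$$

This holds at time $m$. Suppose that it holds at times $m,\dots,n-1$. Then (5.3) gives
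$$0\le w_k-Tw_{k-1}\le\alpha_0\eta\,(\min w_{k-1})\mathbf 1,\qquad m<k\le n.\tag{5.5}$$
Since $Tv\ge\alpha_0v$, it follows that $d(w_k,Tw_{k-1})\le\eta$. Hence $R(w_k)\le c_0$ for $m\le k\le n$. By (5.3) and (4.2), the sequence is almost monotone:
$$w_n\ge T^{n-k}w_k\ge w_k/2,\qquad m\le k\le n.\tag{5.6}$$

Put $\mu:=\min w_n$, and let $Z$ be the best class supplied by (4.3) for $w_n$. By (5.6), this one class has small values at all earlier times too. Precisely, for $m\le k\le n$,
$$\max_Zw_k\le2K_1\mu,\qquad\min w_k\le2\mu.$$
In particular, $\|w_m\|\le2\omega(w)\mu\le K_4\mu$.

If $Z=S$, then (5.4) follows from (4.3). Otherwise, put $G:=S\setminus Z$ and choose $f$ with $\nu(f,G)\le\kappa$. The preceding bounds and (5.5) yield
$$w_k|_G\le B^f_G(w_{k-1}|_G)+K_4\mu\mathbf 1,\qquad m<k\le n.$$
Iterating, we obtain $\max_Gw_n\le K_3K_4n^\kappa\mu$. Together with (4.3), this proves (5.4) at time $n$. ∎

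Part (i) of the next lemma studies resolvents near their singularity, an idea that in dynamic programming goes back to Blackwell (1962).

**Lemma 5.3.** *Let $G\subset S$, $\beta>0$, and $\delta_n>0$. Suppose that, for all $n$ and all $v\ge0$,*
$$T_nv\ge Tv+\beta\delta_n\|v\|\mathbf 1_G,\tag{5.7}$$
*where $\mathbf 1_G$ is the indicator of $G$. Then $\limsup_n\theta^{-n}\delta_n\|v_{n-1}\|=\infty$ in each of the following cases:*

(i) *$J^*$ is constant, $\nu(G)=\kappa\ge1$, and $\delta_n=Kn^{-\kappa}$, where $K$ is large enough in terms of $T$ and $\beta$;*

(ii) *$J^*$ is not constant and $\delta_n/\tau_n\to\infty$.*

*Proof.* (i) For vectors indexed by $G$, put $T_Gw:=\min_fB^f_Gw$. The set $\mathbb F_G:=\{f:\rho(B^f_G)\le1\}$ contains $f^*$.

For $s>1$, the iterates of $w\mapsto(T_Gw+\mathbf 1)/s$, started at 0, increase and are bounded by $(sI-B^f_G)^{-1}\mathbf 1$ for every $f\in\mathbb F_G$. Their limit $u_s$ is positive and satisfies
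$$su_s=T_Gu_s+\mathbf 1.\tag{5.8}$$
A policy attaining the minima in (5.8) has $\rho(B^f_G)<s$, so it belongs to $\mathbb F_G$ when $s$ is close to 1. For such $s$,
$$u_s=\min_{f\in\mathbb F_G}(sI-B^f_G)^{-1}\mathbf 1,$$
and a single policy attains the minimum in all components. Each of these resolvents is nonnegative and has a pole of order $\nu(f,G)\ge\kappa$ at 1. Hence, for some $c_1>0$ and all $s>1$ close to 1,
$$\|u_s\|\ge c_1(s-1)^{-\kappa}.\tag{5.9}$$

Put $q:=N+2$, $s_n:=1+q/n$, and $y_n:=nu_{s_n}$. For $f\in\mathbb F_G$, each component of $n(s_nI-B^f_G)^{-1}\mathbf 1$ is a positive rational function of $n$ that is $O(n^{N+1})$. The ratio of its values at $n+1$ and $n$ is thus at most $1+(N+1)/n+O(n^{-2})$. Taking minima over $f$ gives $y_{n+1}\le s_ny_n$ for large $n$.

Let $K\ge(2q)^\kappa/(\beta c_1)$. By (5.8) and (5.9), for large $n$,
$$T_Gy_n+\beta\delta_{n+1}\|y_n\|\mathbf 1=s_ny_n+n\big(\beta\delta_{n+1}\|u_{s_n}\|-1\big)\mathbf 1\ge y_{n+1}.$$
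On the other hand, (5.7) gives
$$v_{n+1}|_G\ge T_G(v_n|_G)+\beta\delta_{n+1}\big\|v_n|_G\big\|\mathbf 1.$$
The right-hand side is monotone and homogeneous in $v_n|_G$. By induction, $v_n|_G\ge cy_n$ for some $c>0$ and all large $n$. By (5.9), $\|v_n\|$ is then at least a positive multiple of $n^{\kappa+1}$. Since $\theta=1$, the assertion follows.

(ii) Let $E:=\{\gamma=1\}$. Take $u$ from Lemma 4.2(i) with $r=1$, and put $x_n:=T^nu$. This sequence is nondecreasing and positive on $E$. It vanishes off $E$, because $T^n\mathbf 1\to0$ there. By (4.1) applied to $f^*$, we have $\prod_{y\in E}x_n(y)=O(n^{N^2})$. Consequently, with $q:=N^2+1$, the ratio of successive products is at most $1+q/n$ infinitely often. All factors are nondecreasing, so
$$x_{n+1}\le(1+q/n)x_n\quad\text{for infinitely many }n.$$
For such an $n$, choose $f$ with $B^fx_n=x_{n+1}$. Then
$$(B^f_E)^n(u|_E)\le(B^f_E)^n(x_n|_E)\le e^qx_n|_E.\tag{5.10}$$

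Replacing $f$ by $f^*$ off $E$ leaves $B^f_E$ unchanged. It makes $B^f$ block triangular, with the other diagonal block having spectral radius less than 1. Hence $\nu(f,E)\ge\nu(S)=\kappa+1$. By (4.1), (5.10), and the finiteness of $\mathbb F$, we obtain $\limsup_n\|x_n\|/n^\kappa>0$.

Finally, (5.7) gives $v_n\ge T^nv_0\ge(\min v_0)x_n$. Since $\theta^{-n}n^\kappa\delta_n\to\infty$, the assertion follows. ∎

*Proof of Theorem 3.1.* (i) By Lemma 5.2, $\varepsilon_n\omega(v_{n-1})\to0$. Since $Tv\ge\alpha_0v$, (5.2) shows that $d(v_n,Tv_{n-1})\to0$. Lemma 5.1 gives the conclusion.

(ii) and (iii) To *contaminate* a pair $(x,a)$ at time $n$ means to set
$$C_n(x,a):=C(x,a)+\frac1\lambda\log(1+\delta_n),\qquad p^n_{x,y}(a):=\frac{p_{x,y}(a)+\delta_n/N}{1+\delta_n}.$$
All other pairs receive their exact data. Then $\varepsilon_n\le(1+1/\lambda)\delta_n$. At a contaminated pair, $b^n_{x,y}(a)\ge b_{x,y}(a)+\beta\delta_n$ for all $y$, where $\beta>0$ does not depend on $\delta_n$.

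For part (ii), choose a best class $Z$ with $\nu(S\setminus Z)=\kappa$, and take $\delta_n=Kn^{-\kappa}$ as in Lemma 5.3(i). For part (iii), choose any best class $Z$, and take
$$\delta_n:=\frac{\min\{L_n\tau_n,\sqrt{\tau_n}\}}{1+1/\lambda}.$$
Fix $z\in Z$. At every time, contaminate all actions at the states in $G:=S\setminus Z$, so that (5.7) holds. At certain times $n_1<n_2<\cdots$, also contaminate all actions at $z$.

These times are chosen recursively, starting from $n_0:=0$. Given $n_{j-1}$, consider the continuation in which $z$ is never contaminated again. Let $f$ be a policy for which $Z$ is a best class. Then $v_n|_Z\le B^f_Z(v_{n-1}|_Z)$ for $n>n_{j-1}$. The matrix $B^f_Z$ has a positive eigenvector with eigenvalue $\theta$, so $v_n(z)=O(\theta^n)$. By Lemma 5.3, there is a first $n>n_{j-1}$ with
$$\delta_n\|v_{n-1}\|\ge j\,v_{n-1}(z).$$
Call it $n_j$. The inequality involves only the data before time $n_j$, so it remains valid when we contaminate $z$ at that time. It follows that $v_{n_j}(z)\ge\beta j\,v_{n_j-1}(z)$, and hence $g_{n_j}(z)\to\infty$.

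(iv) Use the same construction, but never contaminate $(z,a_z)$. In the minimization defining $v_{n_j}(z)$, action $a_z$ has the value $b_{z,z}(a_z)v_{n_j-1}(z)$. Every other action has value at least $\beta j\,v_{n_j-1}(z)$. For large $j$, therefore, $\psi_{n_j}(z)=a_z$ and $J(\psi_{n_j},z)=C(z,a_z)$. ∎

**Remark 5.1.** (i) The factor $L_n$ in part (iii) cannot in general be replaced by a constant. Take two absorbing states with one action each and $C(1)<C(2)$, and let $\varepsilon_n=O(\tau_n)$. The estimates in Case 1 of Lemma 5.2 still hold. By (5.2), the numbers $y_n:=\theta^{-n}v_n(1)$ satisfy
$$(1-K_0\varepsilon_n)y_{n-1}\le y_n\le y_{n-1}+O(1).$$
They therefore have a limit in $(0,\infty]$, and $y_n/y_{n-1}\to1$ whether or not it is finite. Similarly, $v_n(2)$ has a finite positive limit. Thus $g_n\to J^*$.

(ii) Spurious transitions are essential to the lower bounds. If $p^n$ vanishes wherever $p$ does, then $d(v_n,Tv_{n-1})=O(\varepsilon_n)$, and Lemma 5.1 applies to all convergent data.

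## 6. Proof of Theorem 3.2

Start at state 1. A policy either uses only action 0 almost surely, and incurs no cost, or reaches state 2 by some fixed time with positive probability. In both cases, the expectations in Definition 2.1 are bounded away from 0. Since $C\le0$, we have $J^*\equiv0$. The coefficients at state 1 are
$$b_{1,1}(a)=1-(1-\alpha)a,\qquad b_{1,2}(a)=(1-\alpha)\phi(a).$$

*The lower bounds.* Let $a_n\in(0,\frac12]$ tend to 0, and put $\delta_n:=\phi(a_n)$. At ordinary times, obtain the data by replacing $\phi$ in (3.2) with $(\phi-\delta_n)^+$. At exceptional times, replace it with $\phi+\delta_n$. Then $\varepsilon_n=O(\delta_n)$ and $v_n(2)$ is constant. Moreover,
$$v_n(1)\le(1-(1-\alpha)a_n)v_{n-1}(1)\quad\text{at ordinary times},$$
$$v_n(1)\ge(1-\alpha)\delta_nv_0(2)\quad\text{at exceptional times}.$$
The recursive choice of exceptional times in Section 5 therefore gives $\limsup_n g_n(1)=\infty$, provided that
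$$\phi(a_n)\exp\Big((1-\alpha)\sum_{k<n}a_k\Big)\to\infty.$$
For $\phi(a)=a^\sigma$, take $a_n=\min\{\frac12,(\sigma+1)/((1-\alpha)n)\}$. For $\phi(a)=e^{-1/a}$, take $a_n=\min\{\frac12,1/((1-\alpha)\sqrt n)\}$.

*The upper bound.* Let $\phi(a)=a^\sigma$ and $\varepsilon_n=o(n^{-\sigma})$. The coefficients $b^n$ differ from $b$ by at most a summable sequence $e_n=o(n^{-\sigma})$. The row sums of $b$ are at most 1, so $\|v_n\|$ is bounded. Also, $v_n(2)\ge(1-e_n)v_{n-1}(2)$. It follows that $\mu:=\inf_nv_n(2)>0$ and that $v_n(2)/v_{n-1}(2)\to1$.

Put $t_n:=v_n(1)$. Using a fixed action $a>0$ gives $\limsup_nt_n\le a^{\sigma-1}\sup_n\|v_n\|$, so $t_n\to0$. In the minimization defining $t_n$, the value of action $a$ is at least
$$(1-(1-\alpha)a-e_n)t_{n-1}+\mu\,((1-\alpha)a^\sigma-e_n)^+.$$
If $(1-\alpha)a^\sigma\le2e_n$, then $a=o(1/n)$ uniformly. Otherwise, the second term is at least $\mu(1-\alpha)a^\sigma/2$. Since $\sup_{a\ge0}(at-\mu a^\sigma/2)=Kt^{\sigma/(\sigma-1)}$ for a constant $K$, the two cases give
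$$\frac{t_n}{t_{n-1}}\ge1-o(1/n)-Kt_{n-1}^{1/(\sigma-1)}.\tag{6.1}$$

Let $y_n:=n^{\sigma-1}t_n$, and define $y_*>0$ by $Ky_*^{1/(\sigma-1)}=(\sigma-1)/2$. For large $n$, (6.1) shows that $y_n\ge y_{n-1}$ whenever $y_{n-1}\le y_*$. We always have $y_n\ge\alpha y_{n-1}$, so $\inf_ny_n>0$. Action 0 now gives
$$t_n/t_{n-1}\le1+O(e_nn^{\sigma-1})=1+o(1).$$
Together with (6.1) and $t_n\to0$, this proves that $t_n/t_{n-1}\to1$. Hence $g_n(\cdot)\to0$. ∎

Theorem 3.2 shows that, for compact action sets, the threshold can depend on how fast a transition probability vanishes relative to the saving in cost. A formula covering all such models remains to be found.

## References

Alanís-Durán, A. and Cavazos-Cadena, R. (2012). An optimality system for finite average Markov decision chains under risk-aversion. *Kybernetika* **48,** 83–104.

Anugu, S. R., Pang, G. and Sassone, N. (2026). Jacobi-like relative value iteration algorithms for ergodic risk-sensitive control of Markov chains. Preprint, arXiv:2607.06863.

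Arapostathis, A. and Borkar, V. S. (2019). On the relative value iteration with a risk-sensitive criterion. Preprint, arXiv:1912.08758.

Baldan, P., Gurke, S., König, B., Padoan, T. and Wittbold, F. (2025). Approximating fixpoints of approximated functions. Preprint, arXiv:2501.08950.

Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33,** 719–726.

Bravo, M., Cominetti, R. and Pavez-Signé, M. (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* **175,** 241–262.

Cavazos-Cadena, R. and Montes-de-Oca, R. (2003). The value iteration algorithm in risk-sensitive average Markov decision chains with finite state space. *Math. Operat. Res.* **28,** 752–776.

Cavazos-Cadena, R. and Montes-de-Oca, R. (2005). Nonstationary value iteration in controlled Markov chains with risk-sensitive average criterion. *J. Appl. Prob.* **42,** 905–918.

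Coffman, C. V. (1964). Asymptotic behavior of solutions of ordinary difference equations. *Trans. Amer. Math. Soc.* **110,** 22–51.

Federgruen, A. and Schweitzer, P. J. (1981). Nonstationary Markov decision problems with converging parameters. *J. Optimization Theory Appl.* **34,** 207–241.

Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Sci.* **18,** 356–369.

Ishikawa, S. (1976). Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.* **59,** 65–71.

Rothblum, U. G. (1984). Multiplicative Markov decision chains. *Math. Operat. Res.* **9,** 6–24.

Zijm, W. H. M. (1984). Generalized eigenvectors and sets of nonnegative matrices. *Linear Algebra Appl.* **59,** 91–113.
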